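\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1.} }{\hfill \rule{0.5em}{0.5em}\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\oF}{\overline{F}}

\begin{document}

\title{Limit theorems for the overshoot of some linear processes with innovations in the domain of attraction of a stable law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear process with positive, eventually non-increasing and non-summable coefficients $a_i=i^{-1}\ell(i)$, where $\ell$ is slowly varying. The innovations are i.i.d., centered, and attracted to an $\alpha$-stable law with $\alpha\in(1,2)$ and a heavy right tail. We study the overshoot $R_x$ of the partial sums over a high level $x$. Their stable L\'evy limit has an overshoot of order $x$, but the size of $R_x$ is governed by $\gamma_n=\ell(n)\ln n/\sum_{i\le n}a_i$. If $\gamma_n$ has a positive finite limit, as it does for $a_i=1/i$, then $\ln R_x/\ln x$ converges in law to an explicit non-degenerate random variable in $(0,1)$. If $\gamma_n/\ln\ln\ln n\to c\in(0,\infty]$, then $R_x$ tends to infinity in probability when $c<1/(\alpha\ln\alpha)$, and is tight when $c>1/(\alpha\ln\alpha)$.
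\end{abstract}

\section{Introduction}

Consider the linear process $X=\{X_n:n\in\mathbb{N}\}$ and its partial sums,
\begin{align}\label{lp}
X_n=\sum_{i=1}^{\infty}a_i\varepsilon_{n-i},\qquad S_n=\sum_{j=1}^nX_j .
\end{align}
The following two assumptions are in force in the whole paper.
\begin{itemize}
\item[(A1)] The $\varepsilon_i$, $i\in\mathbb{Z}$, are i.i.d.\ with mean zero. For some $\alpha\in(1,2)$, $\sigma_1\ge0$, $\sigma_2>0$ and a positive slowly varying function $h$, as $y\to\infty$,
\[
\PP(\varepsilon_1\le-y)=(\sigma_1+o(1))y^{-\alpha}h(y),\qquad \oF(y):=\PP(\varepsilon_1>y)=(\sigma_2+o(1))y^{-\alpha}h(y).
\]
\item[(A2)] $a_i=i^{-1}\ell(i)$ with $\ell$ positive and slowly varying, $a_{i+1}\le a_i$ for large $i$, and $L(n):=\sum_{1\le i\le n}a_i\to\infty$.
\end{itemize}
Let $b(n)$ be a positive non-decreasing sequence with $n\oF(b(n))\to1$, and put $A(n)=b(n)L(n)$. Xu \cite{X} proved that
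\begin{align}\label{xu}
\big\{S_{[Nt]}/A(N):t\ge0\big\}\overset{f.d.d.}{\longrightarrow}\{Z_t:t\ge0\},
\end{align}
where $Z$ is the centered $\alpha$-stable L\'evy process that attracts the random walk with steps $\varepsilon_i$. This limit has an unusual feature. It moves by jumps, although the summands $X_1,\dots,X_N$ are at most of order $b(N)=o(A(N))$. In particular, $Z$ passes a level $x$ by a jump and exceeds it by an amount of order $x$, while $S_n$ has no steps of that size. So it is natural to ask by how much $S_n$ exceeds the level. We set
\[
\tau_x=\min\{n\ge1:S_n>x\},\qquad R_x=S_{\tau_x}-x,\qquad x>0 .
\]
The shift-invariant event $\{\sup_nS_n=\infty\}$ has positive probability by (\ref{xu}). Hence $\tau_x<\infty$ a.s.\ by ergodicity.

For a random walk whose steps satisfy (A1), the overshoot divided by $x$ has a non-degenerate limit law, by Rogozin's theorem on ladder heights \cite{Ro} and the Dynkin--Lamperti theorem; see \cite[Chapter 8]{BGT}. Stable limits for sums of linear processes were obtained in \cite{A,DR,PSXY}, and their functional versions were studied in \cite{AT,BJL}. For weakly dependent sequences, \cite{BPS} describes the clusters of large summands that make up the limiting jumps. The work closest to our setting is that of Yu \cite{Y}. For tempered versions of (\ref{lp}), it strengthens (\ref{xu}) to convergence in the $M_1$ topology and, under weak or moderate tempering, finds a second order limit on the scale $b(N)\ell(N)$. These results do not determine $R_x$. The overshoot is not $M_1$-continuous at a path that jumps over the level, and we will see that it is polynomially smaller than both scales. Related questions for heavy-tailed linear processes concern ruin probabilities \cite{MS}, heavy traffic limits \cite{BM} and clusters of large deviations \cite{WS}. We do not know of an earlier result on the order of $R_x$ under (A2).

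It turns out that this order depends on a quantity which is invisible in the limit (\ref{xu}), namely
\begin{align}\label{gamma}
\gamma_n=\frac{\ell(n)\ln n}{L(n)} .
\end{align}
For instance, $\gamma_n\to\gamma$ when $\ell(n)\sim(\ln n)^{\gamma-1}$ with $\gamma>0$. Given $\gamma\in(0,\infty)$, let $V_1,V_2,\dots$ be i.i.d.\ with $\PP(V_1\le v)=v^{\alpha\gamma}$ for $v\in[0,1]$, and define
\begin{align}\label{theta}
\kappa=\min\{i\ge1:V_i<1/\alpha\},\qquad \Theta=(1-\alpha V_\kappa)\prod_{i=1}^{\kappa-1}\frac{\alpha V_i-1}{\alpha-1}.
\end{align}
Then $\Theta\in(0,1)$ a.s., and the support of its law is $[0,1]$.

We have two main results. The first says that the overshoot is a random power of the level.

\begin{theorem}\label{thm1}
Assume {\rm(A1)}, {\rm(A2)} and $\gamma_n\to\gamma\in(0,\infty)$. Then
\[
\frac{\ln R_x}{\ln x}\overset{d}{\longrightarrow}\Theta\qquad\text{as }x\to\infty .
\]
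\end{theorem}

The second locates the growth rate of $\gamma_n$ at which the overshoot becomes bounded in probability.

\begin{theorem}\label{thm2}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{itemize}
\item[\rm(i)] If $\displaystyle\liminf_{n\to\infty}\frac{\gamma_n}{\ln\ln\ln n}>\frac1{\alpha\ln\alpha}$, then the family $\{R_x:x>0\}$ is tight.
\item[\rm(ii)] If $\displaystyle\limsup_{n\to\infty}\frac{\gamma_n}{\ln\ln\ln n}<\frac1{\alpha\ln\alpha}$ and $\displaystyle\liminf_{n\to\infty}\gamma_n>0$, then for every $\delta>0$,
\[
\lim_{x\to\infty}\PP\big(R_x>\exp((\ln x)^{1-\delta})\big)=1 .
\]
\item[\rm(iii)] If $\gamma_n\to\infty$, then $\ln(1+R_x)/\ln x\to0$ in probability as $x\to\infty$.
\end{itemize}
\end{theorem}

\begin{remark}\rm
The law of $\Theta$ does not depend on $\sigma_1$, $\sigma_2$ or $h$. Summing over the values of $\kappa$ gives, for $z\ge0$,
\[
\EE\,\Theta^z=\frac{\alpha\gamma\int_0^{1/\alpha}(1-\alpha v)^zv^{\alpha\gamma-1}dv}{1-\alpha\gamma\int_{1/\alpha}^1\big(\frac{\alpha v-1}{\alpha-1}\big)^zv^{\alpha\gamma-1}dv}.
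\]
For $\gamma=1/\alpha$ this equals $1/(1+\alpha z)$, and so $\PP(R_x\le x^u)\to u^{1/\alpha}$ for $u\in[0,1]$.

Theorem \ref{thm2}(i) applies to $\ell(n)=\exp((\ln n)^\beta)$ for all $\beta\in(0,1)$. These partial sums have tight overshoots even though their limit is a stable process with upward jumps. If $L(n)=(\ln n)^{c\ln\ln\ln n}$ for large $n$, with $c>0$, then $\gamma_n\sim c\ln\ln\ln n$, and the transition occurs at $c=1/(\alpha\ln\alpha)$. We do not decide tightness at this critical value, and we do not treat the case $\gamma_n\to0$.
\end{remark}

\begin{remark}\rm
Here is an informal explanation of (\ref{theta}). Let $A(m)\approx x$. The passage is triggered by one innovation $J\approx b(m)$, which has contributed $JL(n)$ to the sum after $n$ further steps. Only a fraction $U$ of $JL(m)$ is needed to reach the level, where $\PP(U\le u)\approx u^\alpha$. So the level is reached after about $k=m^{V}$ steps, where $V=U^{1/\gamma}$. By then $J$ acts as a drift $\mu=Ja_k\approx m^{1/\alpha-V}$. If $V<1/\alpha$, this drift is large and it is the size of the overshoot. If $V>1/\alpha$, the drift is small, and the noise dominates it during the last $m'\approx m^{(\alpha V-1)/(\alpha-1)}$ steps. The passage is then triggered by a second innovation, of size $b(m')$, and the argument starts again.
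\end{remark}

Below, $c$ and $C$ denote positive constants that depend only on the law of $\varepsilon_1$, the coefficients and fixed exponents. They never depend on $x$ and may vary between occurrences. We write $[y]$ for the integer part of $y$ and $\tau$ for $\tau_x$. The uniform convergence theorem, Potter's bounds and Karamata's theorem for regularly varying functions \cite[Chapter 1]{BGT} are used freely. In particular, $L$ is slowly varying and $\ell(n)=o(L(n))$.

\section{Proof of Theorem \ref{thm1}}

Let $\cF_n=\sigma(\varepsilon_j:j\le n)$. Define $W_n$, $n\in\mathbb{Z}$, by $W_0=0$ and $W_n-W_{n-1}=\varepsilon_n$, and put
\[
\omega(s,s')=\max_{s\le i\le j\le s'}|W_j-W_i| .
\]
Truncation at $v$, Karamata's theorem and Kolmogorov's inequality give the first of the standard bounds
\begin{align}\label{max}
\PP(\omega(0,n)\ge v)\le Cn\oF(v)\quad(v>0),\qquad \EE\,\omega(0,n)\le Cb(n),
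\end{align}
and the second follows by integration. Next, if $0<w/2\le w_j\le w\le v$ for all $j$, then
\begin{align}\label{conc}
\sup_{z}\PP\Big(z\le\sum_{j=1}^nw_j\varepsilon_j\le z+v\Big)\le\frac{Cv}{w\,b(n)} .
\end{align}
To see this, take $w=1$. By Esseen's inequality \cite[Chapter 1]{P}, the left side is at most $Cv$ times the integral over $[-c/v,c/v]$ of the modulus of the characteristic function of the sum. This modulus is at most $\exp(-cn\oF(1/|u|))$ for $|u|\le c$, by \cite[Theorem 2.6.5]{IL}. The integral is then at most $C/b(n)$ by Potter's bounds.

Summation by parts and (A2) give, for $1\le n\le n'$,
\begin{align}\label{abel}
\Big|\sum_{i=n}^{n'}a_i\varepsilon_{s-i}\Big|\le Ca_n\,\omega(s-n'-1,s-n).
\end{align}
For $s\ge0$ we define the $\cF_s$-measurable \emph{forecast} $f_s$ by
\[
f_s(0)=S_s-x,\qquad \Delta f_s(n):=f_s(n)-f_s(n-1)=\sum_{i\ge0}a_{n+i}\varepsilon_{s-i}\quad(n\ge1).
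\]
With $L(0)=0$, we have
\begin{align}\label{rep}
S_{s+n}-x=f_s(n)+\sum_{j=1}^nL(n-j)\varepsilon_{s+j}=f_s(n)+\sum_{i=1}^{n-1}a_i(W_{s+n-i}-W_s).
\end{align}
More generally, $f_{s+q}(n)=f_s(q+n)+\sum_{j=1}^qL(q+n-j)\varepsilon_{s+j}$. Summing by parts again,
\begin{align}\label{update}
\begin{split}
|f_{s+q}(n)-f_s(q+n)|&\le L(q+n)\,\omega(s,s+q)\qquad(n\ge0),\\
|\Delta f_{s+q}(n)-\Delta f_s(q+n)|&\le Ca_n\,\omega(s,s+q)\qquad(n\ge1).
\end{split}
\end{align}
Finally, since $a_i/L(i)=\gamma_i/(i\ln i)\to0$, we have, as $n\to\infty$ and uniformly in $n'\ge n$,
\begin{align}\label{ratio}
\ln\frac{L(n')}{L(n)}=(1+o(1))\sum_{n<i\le n'}\frac{\gamma_i}{i\ln i}.
\end{align}

Our first lemma says that the walk $W$ is unlikely to come very close to a slowly moving boundary before jumping over it. It is a quantitative discrete version of the classical fact that a stable process with upward jumps does not creep upwards (see \cite{M}).

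\begin{lemma}\label{creep}
There are constants $\chi\in(0,1)$, $d_0\ge1$ and $C$ with the following property. Let $d_0\le d\le y_0/4$, and let $g$ be a deterministic sequence with $g(0)\ge y_0$ and $|g(n)-g(n-1)|\le y_0\oF(y_0)$ for $n\ge1$. Then $G_n=g(n)-W_n$ satisfies, for every $m\ge1$,
\[
\PP\Big(0\le\min_{0\le i\le n}G_i\le d\ \text{ for some }n\le m\Big)\le C\big(1+m\oF(y_0)\big)(d/y_0)^\chi .
\]
\end{lemma}

\begin{proof}
Put $n(z)=[c_0/\oF(z)]$. By Potter's bounds and (\ref{max}), we can take $c_0$ small and then $d_0$ large so that, for $d_0\le z\le y_0$,
\[
n(z)\ge1,\qquad n(z)\,y_0\oF(y_0)\le z/8,\qquad \PP\big(\omega(0,n(z))\le z/4\big)\ge1/2 .
\]
We cut the path of $G$ into consecutive trials. A trial is started only at a time before $m$ and at a position $y>2d$. With $z=y\wedge y_0$, it ends after $n(z)$ steps or as soon as $G\le z/2$, whichever happens first. Let $y'$ be its final position. In the next two estimates we condition on the past and count time from the start of the trial.

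Suppose that $y\le y_0$. The events $\{\omega(0,j-1)\le z/4,\ \varepsilon_j>2z\}$, $1\le j\le n(z)$, are disjoint, and each implies $y'<0$. Therefore
\begin{align}\label{kill}
\PP(y'<0)\ge n(z)\oF(2z)/2\ge c\qquad\text{if }y\le y_0 .
\end{align}
Now let $y$ be arbitrary and $1\le v\le z/4$. If $y'\in[0,v]$, then $\varepsilon_j>z/8$ and $G_j\in[0,v]$ for some $j\le n(z)$. Conditioning on $\varepsilon_j$ and using (\ref{conc}), we get
\begin{align}\label{land}
\PP(0\le y'\le v)\le C\oF(z/8)\sum_{j=1}^{n(z)}\frac{v}{b(j)}\le Cv\oF(z)\frac{n(z)}{b(n(z))}\le\frac{Cv}{z}.
\end{align}
The final bound is trivial for $v>z/4$.

Let $\phi(y)=((y\vee d)\wedge y_0)^{-\chi}$ for $y\ge0$ and $\phi(y)=0$ for $y<0$. At the start of a trial, $\phi(y)=z^{-\chi}$. By (\ref{land}), $\PP(\phi(y')>u^\chi\phi(y))\le C/u$ for $u\ge1$, with $C$ independent of $\chi$. Hence
\[
\EE\,\phi(y')\le\phi(y)\Big(\PP(y'\ge0)+\frac{C\chi}{1-\chi}\Big).
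\]
By (\ref{kill}), we can fix $\chi$ so small that the right side is at most $\phi(y)$ if $y\le y_0$, and at most $\phi(y)+y_0^{-\chi}$ if $y>y_0$.

A trial started above $y_0$ lasts the full $n(y_0)$ steps with probability at least $1/2$. So the expected number of such trials is at most $2(1+m/n(y_0))$. Consequently, the position $y_*$ at the end of the last trial satisfies $\EE\,\phi(y_*)\le C(1+m\oF(y_0))y_0^{-\chi}$. On the event in the lemma we have $y_*\in[0,2d]$, because $d<z/2$ in every trial. Markov's inequality finishes the proof.
\end{proof}

In the rest of this section we assume
\begin{align}\label{H}
\liminf_{n\to\infty}\gamma_n>0\qquad\text{and}\qquad\gamma_n=O(\ln\ln\ln n).
\end{align}
This covers both Theorem \ref{thm1} and Theorem \ref{thm2}(ii). For an integer $m$ we write $t=\ln m$. By (\ref{ratio}) and (\ref{H}), for large $m$,
\begin{align}\label{sizes}
t^c\le L(m)\le\exp((\ln t)^2),\qquad c/t\le\ell(m)/L(m)\le t^{-3/4}.
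\end{align}
Set
\[
p_0=\frac8{\alpha-1},\qquad p_1=p_0+\frac{2p_0+1}{\chi},\qquad B=B(m)=t^\eta,\qquad D=B^{p_1},
\]
where $\eta>0$ is fixed so small that $D^{10}\le t^{1/2}$ and $B^4\le L(m)$ for large $m$.

A \emph{stage} is a triple $(T,m_0,m)$, where $T\ge0$ is a finite stopping time and $m_0,m$ are $\cF_T$-measurable integers with $m/B\le m_0\le m/2$. To a stage we attach the process
\[
Y_n=f_T(n)+L(m)(W_{T+n}-W_T),\qquad n\ge0,
\]
in which each new innovation takes its full effect at once. The stage is called \emph{$\delta$-good} if $\tau>T$, if
\begin{align}\label{G1}
|\Delta f_T(n)|\le B^3A(m)/m\qquad\text{for }m_0/2\le n\le2m,
\end{align}
and if, with conditional probability at least $1-\delta$ given $\cF_T$,
\begin{align}\label{G2}
\max_{0\le n\le m_0}f_T(n)+L(m)\,\omega(T,T+m_0)\le-\frac{A(m)}B\qquad\text{and}\qquad\max_{n\le m}Y_n>0 .
\end{align}
The event that a stage is $\delta$-good belongs to $\cF_T$.

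Let $\nu=\min\{n\ge1:Y_n>0\}$. On $\{\nu\le m\}$ we define
\[
J=\varepsilon_{T+\nu},\qquad\theta=J-Y_\nu/L(m),
\]
and we put $\Gamma=\{\nu\le m,\ \theta\ge b(m)/(2D)\}$. On $\Gamma$ we define further
\[
U=\theta/J,\qquad k=\inf\{n\ge0:f_{T+\nu}(n)>0\},\qquad\mu=Ja_k,
\]
with the convention $a_0=a_\infty=0$. The variable $\theta_j=\varepsilon_{T+j}-Y_j/L(m)$ is $\cF_{T+j-1}$-measurable, and $\nu$ is the first $j$ with $\varepsilon_{T+j}>\theta_j$. Summing over the values of $\nu$ therefore gives the compensation formula
\begin{align}\label{comp}
\PP(\Gamma,\ U<u\mid\cF_T)=\EE\Big[\mathbf{1}_\Gamma\,\frac{\oF(\theta/u)}{\oF(\theta)}\ \Big|\ \cF_T\Big],\qquad0<u\le1 .
\end{align}

The following proposition is the main step. Its error terms are uniform as $m\to\infty$.

\begin{proposition}\label{step}
Assume {\rm(\ref{H})}. For each stage $(T,m_0,m)$ there is a stage $(T',m_0',m')$ with $T'\ge T+(\nu\wedge m)$ and the following property. If $(T,m_0,m)$ is $\delta$-good and $m$ exceeds a suitable constant, then {\rm(a)--(c)} all hold with conditional probability at least $1-\delta-C/B$ given $\cF_T$.
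\begin{itemize}
\item[\rm(a)] $\Gamma$ occurs, $J\le Bb(m)$, $k\le m$, $L(k)\ge B$ and $|L(k)/L(m)-U|\le1/B$.
\item[\rm(b)] If $\ln\mu\ge t^{4/5}$, then $\mu/t^2\le R_x\le C\mu$.
\item[\rm(c)] If $\ln\mu\le-t^{4/5}$, then $(T',m_0',m')$ is $1/B$-good, $m'\le m$ and
\[
\ln m'=\Big(\frac{\alpha}{\alpha-1}+o(1)\Big)\ln\frac1\mu .
\]
\end{itemize}
\end{proposition}

\begin{proof}
We condition on $\cF_T$ and count time from $T$. Thus $\varepsilon_j$, $W_j$, $S_j$, $f_j$ and $\tau$ stand for $\varepsilon_{T+j}$, $W_{T+j}-W_T$, $S_{T+j}$, $f_{T+j}$ and $\tau-T$. Put
\[
m_1=[m\exp(-t^{1/4})],\qquad m_2=[m\exp(-2t^{1/4})].
\]
The ratios $m_1/m_0$ and $m_2/m_1$ tend to zero faster than any power of $1/t$. On the other hand, (\ref{ratio}) and (\ref{H}) give
\begin{align}\label{flat}
1-L(m_2)/L(m)\le t^{-1/2}.
\end{align}

\noindent
{\bf Exceptional events}: We claim that, outside an event of probability at most $\delta+C/B$, we have (\ref{G2}) and the following three properties.
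\begin{itemize}
\item[(E1)] $m_0<\nu\le m$, and $Y_n\le-A(m)/D$ for all $n<\nu$.
\item[(E2)] $\Gamma$ occurs, $U\ge2/B$ and $\omega(0,m)\le Bb(m)$.
\item[(E3)] For every $j\in(m_0,m]$ with $\varepsilon_j>b(m)/(2D)$,
\[
Y_j\notin[0,A(m)/D^4],\qquad\omega(j-1-m_1,j-1)\le b(m)/t^2,
\]
and $S_{j+n}\notin[x,x+r_n]$ for all $n\in[1,m]$ such that $r_n:=a_nb(m)/t\ge L(2m)$.
\end{itemize}

On (\ref{G2}) we have $m_0<\nu\le m$, and $Y_n\le-A(m)/B$ for $n\le m_0$. Given the innovations up to time $m_0$, apply Lemma \ref{creep} to $G_n=-Y_{m_0+n}/L(m)$, with the boundary kept constant after time $m$, and with $y_0=b(m)B^{-p_0}$ and $d=b(m)/D$. Potter's bounds give
\[
y_0\oF(y_0)\ge cB^4b(m)/m,\qquad m\oF(y_0)\le CB^{2p_0}.
\]
So the lemma applies by (\ref{G1}), and its bound is at most $C/B$. This proves (E1).

By (E1) and (\ref{G1}), $\theta=-(Y_{\nu-1}+\Delta f_0(\nu))/L(m)\ge b(m)/(2D)$, so $\Gamma$ occurs. The other two parts of (E2) fail with probability at most $C/B$, by (\ref{comp}), Potter's bounds and (\ref{max}).

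The expected number of indices $j$ in (E3) is at most $CD^2$. Given $\varepsilon_j$, the three requirements fail with probabilities at most
\[
\frac{Cb(m)}{D^4b(m_0)}\le\frac{CB}{D^4},\qquad\frac{Ct^2b(m_1)}{b(m)}\le\frac Ct,\qquad\sum_{n=1}^m\frac{Cr_n}{L(m)b(m_0)}\le\frac{CB}t .
\]
The first bound uses (\ref{conc}) for $W_{j-1}$, and the second uses (\ref{max}). The third uses (\ref{conc}) for $\varepsilon_1,\dots,\varepsilon_{[m_0/2]}$, whose weights in $S_{j+n}$ lie in $[L(2m)/2,L(2m)]$ by (\ref{rep}) and (\ref{flat}). After multiplication by $CD^2$, each bound is at most $C/B$. The claim follows.

\medskip\noindent
{\bf Proof of (a)}: Assume (\ref{G2}) and (E1)--(E3). Then $b(m)/(2D)<J\le Bb(m)$, so (E3) applies to $j=\nu$.

For $n\le m_0$ we have $S_n<x$ by (\ref{G2}) and (\ref{update}). For $m_0<n\le m$, we obtain from (\ref{rep}), (\ref{G1}), (\ref{flat}) and (E2) that
\begin{align}\label{avg}
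\begin{split}
\Big|S_n-x-\sum_{i=1}^{m_1}\frac{a_i}{L(m_1)}Y_{n-i}\Big|&\le\frac{m_1B^3A(m)}m+2\big(L(m)-L(m_1)\big)\omega(0,m)\\
&\le3Bt^{-1/2}A(m).
\end{split}
\end{align}
This error is $o(A(m)/D)$, so (E1) implies $\tau>\nu$. By (E3) and (\ref{G1}), $Y_{\nu-i}=-\theta L(m)+O(A(m)/t)$ for $1\le i\le m_1$. Hence (\ref{avg}) also gives
\begin{align}\label{start}
f_\nu(0)=-\theta L(m)+O\big(Bt^{-1/2}A(m)\big).
\end{align}

For $1\le n\le4m_2$ we write
\[
\Delta f_\nu(n)-Ja_n=\sum_{i=1}^{m_1}a_{n+i}\varepsilon_{\nu-i}+\sum_{i=m_1+1}^{\nu-1}a_{n+i}\varepsilon_{\nu-i}+\Delta f_0(\nu+n).
\]
By (\ref{abel}), (E2), (E3), (\ref{G1}) and (\ref{sizes}), the three terms are bounded in absolute value by $Ca_nb(m)/t^2$, $Ca_{m_1}Bb(m)$ and $Ca_mB^3t\,b(m)$. The ratios $a_{m_1}/a_n$ and $a_m/a_n$ tend to zero faster than any power of $1/t$. Therefore
\begin{align}\label{slope}
\Delta f_\nu(n)=Ja_n\big(1+O(D/t)\big),\qquad1\le n\le4m_2 .
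\end{align}
Together with (\ref{start}), this yields
\begin{align}\label{profile}
\frac{f_\nu(n)}{JL(m)}=\frac{L(n)}{L(m)}-U+O(D^{-8}),\qquad0\le n\le4m_2 .
\end{align}
By (E3), $1-U=Y_\nu/(JL(m))\ge D^{-5}$. So (\ref{flat}) and (\ref{profile}) give $f_\nu(m_2)>0$, and thus $1\le k\le m_2$. Using (\ref{profile}) at $k-1$ and $k$, and $a_k/L(m)\le CB^{-4}$, we get $|L(k)/L(m)-U|\le1/B$. Since $U\ge2/B$, it follows that $L(k)\ge L(m)/B\ge B$. This proves (a). Note that $k\to\infty$ uniformly as $m\to\infty$.

\medskip\noindent
{\bf Approaching the level}: We now condition on the past at time $\nu$. We use only (a), (\ref{slope}), $k\le m_2$ and $\tau>\nu$, all of which are determined by that past. Put
\[
\rho(n)=\frac{A(n)}{\mu n}.
\]
The sequence $A(n)/n$ is regularly varying with index $1/\alpha-1<0$. By (\ref{sizes}),
\[
\rho(k)=\frac{b(k)L(k)}{J\ell(k)}\le CDt\,\frac{b(m_2)}{b(m)}<B^{-2}.
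\]
Call a time $s$ \emph{regular with horizon $K$} if $\tau>s$, $K=\min\{n:f_s(n)>0\}$, and
\begin{align}\label{reg}
\frac\mu{10}\le\Delta f_s(n)\le10\mu\quad\Big(\frac K8<n\le4K\Big),\qquad f_s(n)\le-\frac{\mu K}{200}\quad\Big(0\le n\le\frac K2\Big).
\end{align}
By (\ref{slope}), $f_\nu$ is increasing on $[0,4k]$, and $\Delta f_\nu(n)\in[\mu/5,9\mu]$ for $k/8<n\le4k$. In particular, $\nu$ is regular with horizon $k$.

Suppose that $s$ is regular with horizon $K$, where $K>100$ and $\rho(K)<B^{-2}$. We then move to time $s+q$, where $q=[K/2]$, and call the move successful if
\[
L(4K)\,\omega(s,s+q)\le\rho(K)^{1/2}\mu K .
\]
By (\ref{max}), the move fails with conditional probability at most $C\rho(K)^{1/2}$. From (\ref{reg}) we have
\[
f_s(q+n)\le-0.009\mu K\quad(0\le n\le0.4K),\qquad f_s(q+[0.6K])\ge0.008\mu K .
\]
Since $\rho(K)^{1/2}<1/B$, it follows from (\ref{update}) and (\ref{reg}) that a successful move has these consequences:
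\begin{itemize}
\item $\tau>s+q$, and the new horizon $K'$ lies in $(0.4K,0.6K]$;
\item $f_{s+q}(n)\le-\mu K'/200$ for $0\le n\le K'/2$;
\item for $K'/8<n\le4K'$, we have $K/8<q+n\le4K$ and
\[
|\Delta f_{s+q}(n)-\Delta f_s(q+n)|\le C\rho(K)^{1/2}\mu .
\]
\end{itemize}

Starting from $\nu$, we repeat the move until it fails or until the horizon satisfies $K\le100$ or $\rho(K)\ge B^{-2}$. The horizons decrease geometrically. So, by Potter's bounds, the sum of $\rho(K)^{1/2}$ over the attempted moves is always at most $C/B$. This has two consequences. The bounds $\mu/5$ and $9\mu$ on the slopes change by at most $C\mu/B$ in total, so by induction every successful move leads to a regular time. Also, all moves succeed with probability at least $1-C/B$.

We thus arrive at a stopping time $s_*$ which is regular with a horizon $K_*\le k$, where
\begin{align}\label{end}
s_*-\nu\le2k,\qquad\rho(K_*)\le CB^{-2},\qquad\text{and}\qquad K_*\le100\ \text{ or }\ \rho(K_*)\ge B^{-2}.
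\end{align}
Given the past at time $s_*$, the event
\begin{align}\label{last}
L(2K_*)\,\omega(s_*,s_*+2K_*)\le\mu K_*/400
\end{align}
has probability at least $1-CB^{-2}$, by (\ref{max}). By (\ref{reg}), we also have
\begin{align}\label{top}
\mu K_*/10\le f_{s_*}(2K_*)=\max_{n\le2K_*}f_{s_*}(n)\le20\mu K_* .
\end{align}

\noindent
{\bf Proof of (b)}: Here $\rho(n)\le C/\mu<B^{-2}$ for all $n$, so $K_*\le100$. On (\ref{last}), it follows from (\ref{update}) and (\ref{top}) that $\tau\le s_*+2K_*$ and $R_x\le C\mu$. Moreover, $n=\tau-\nu$ lies in $[1,4k]\subset[1,m]$. Hence
\[
r_n\ge\frac{c\,a_kJ}{Bt}\ge\frac{\mu}{t^2}\ge L(2m),
\]
where the last inequality uses (\ref{sizes}). Now (E3) with $j=\nu$ gives $R_x>r_n\ge\mu/t^2$.

\medskip\noindent
{\bf Proof of (c)}: Here $A(K_*)/K_*\le C\mu B^{-2}$ forces $K_*>100$. So (\ref{end}) gives $B^{-2}\le\rho(K_*)\le CB^{-2}$. Taking logarithms, we get
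\[
\ln K_*=\Big(\frac\alpha{\alpha-1}+o(1)\Big)\ln\frac1\mu\ge t^{4/5}.
\]
Let $T'=T+s_*$, $m'=2K_*\le m$ and $m_0'=[K_*/2]$. Then $B(m')\ge B^{4/5}$, and
\[
10\mu\le10B^2A(K_*)/K_*\le B(m')^3A(m')/m' .
\]
So (\ref{reg}) implies (\ref{G1}) for the new stage. Since $A(m')\le CB^{-2}\mu K_*$, relations (\ref{reg}), (\ref{last}) and (\ref{top}) imply (\ref{G2}) for the new stage. It is therefore $1/B$-good.

In all other cases we let $T'$ be the time at which the construction stopped and keep $m_0$ and $m$ unchanged.
\end{proof}

We next show that the recursion can be started.

\begin{lemma}\label{first}
Assume {\rm(\ref{H})}. Let $m$ be the smallest integer $m\ge3$ with $A(m)B(m)^{-1/4}\ge x$, and let $m_0=[m/B]+1$. Then $\ln m\sim\alpha\ln x$ as $x\to\infty$, and there are numbers $\delta_x\to0$ such that $(0,m_0,m)$ is $\delta_x$-good with probability tending to one.
\end{lemma}

\begin{proof}
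We have $x\sim A(m)B^{-1/4}$, which gives the first assertion. Split the series for $\Delta f_0(n)$ into dyadic blocks. By (\ref{abel}) and (\ref{max}), for $q\ge1$,
\[
\EE\sup_{n\ge q}|\Delta f_0(n)|\le C\sum_{j\ge0}a_{2^jq}\,\EE\,\omega(-2^{j+1}q,0)\le Ca_qb(q).
\]
For $q=[m_0/2]$ the right side is at most $CBA(m)/m$. So (\ref{G1}) holds with probability tending to one. Summing over $q\le m$ and using (\ref{sizes}), we also get
\[
\EE\max_{n\le m}|f_0(n)+x|\le C\ell(m)b(m)=o(x).
\]
When this maximum is at most $x/2$ and $x$ is large, (\ref{G2}) follows from
\[
L(m)\,\omega(0,m_0)\le x/4\qquad\text{and}\qquad L(m)\max_{0\le n\le m}W_n>2x .
\]
These events are independent of $\cF_0$. The first has probability tending to one because $b(m_0)\le CB^{-1/2}b(m)$. So does the second, because $x=o(A(m))$ and $\max_{0\le n\le m}W_n/b(m)$ converges in law to $\sup_{u\le1}Z_u$, which is a.s.\ positive.
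\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Start from the stage in Lemma \ref{first} and apply Proposition \ref{step} repeatedly. We pass to the next stage when (a) holds, $\ln\mu\le-t^{4/5}$, and the conclusion of (c) holds. This is an event in $\cF_{T'}$. Let $t_i$, $U_i$, $k_i$ and $\mu_i$ refer to the $i$th stage. Since $t_{i+1}\ge t_i^{4/5}$, for each fixed $i$ we have $t_i\to\infty$ as $x\to\infty$, uniformly on the event that stage $i$ is reached.

By (\ref{comp}) and the regular variation of $\oF$, the conditional distribution function of $U_i$, given the past at the start of stage $i$, converges uniformly to $u^\alpha$ on $[0,1]$. So the conditional law of $\widetilde V_i=U_i^{1/\gamma}$ converges to that of $V_1$. By (a), (\ref{ratio}) and $\gamma_n\to\gamma$, we have $\ln k_i=(\widetilde V_i+o(1))t_i$. Since $\ln J\sim t/\alpha$ and $\ln a_k\sim-\ln k$ at each stage,
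\[
\ln\mu_i=\big(1/\alpha-\widetilde V_i+o(1)\big)t_i .
\]
The law of $V_1$ has no atom at $1/\alpha$. Hence, by (b) and (c), if stage $i$ is reached, then outside an event of vanishing probability one of the following occurs:
\begin{itemize}
\item $\widetilde V_i<1/\alpha$ and $\ln R_x=(1-\alpha\widetilde V_i+o(1))\,t_i/\alpha$;
\item $\widetilde V_i>1/\alpha$, stage $i+1$ is reached, and $t_{i+1}=\big(\frac{\alpha\widetilde V_i-1}{\alpha-1}+o(1)\big)t_i$.
\end{itemize}
Let $E_i$ be the event that stage $i$ is the last one reached and the first alternative occurs there. Recall that $t_1\sim\alpha\ln x$. Successive conditioning shows that, for every bounded continuous function $\psi$ and each fixed $i$,
\[
\EE\big[\psi(\ln R_x/\ln x);E_i\big]\longrightarrow\EE[\psi(\Theta);\kappa=i].
\]
The events $E_i$ are disjoint and $\sum_i\PP(\kappa=i)=1$. The theorem follows.
\end{proof}

\section{Proof of Theorem \ref{thm2}}

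Part (ii) will follow from Proposition \ref{step}. Parts (i) and (iii) put no upper bound on $\gamma_n$, and for them we look backwards from $\tau$ instead. Fix exponents
\[
1<p<r<\alpha,\qquad p/r<\zeta<1,\qquad1<\xi<1/\zeta .
\]
Let $\omega^-(s,s')=\max_{s\le i\le j\le s'}(W_i-W_j)$. For $K\ge1$, define
\[
\mathcal{G}_K=\big\{\omega^-(\tau-q,\tau)\le Kq^{1/r}\ \text{ for all }q\ge1\big\}.
\]
The next two lemmas use only (A1) and (A2).

\begin{lemma}\label{down}
For all $x>0$ and $K\ge1$, we have $\PP(\mathcal{G}_K^c)\le C/K$.
\end{lemma}

\begin{proof}
Fix $q\ge1$, $v>0$ and $s\in\{0,q,2q,\dots\}$. Given $\cF_s$, the event $\{s<\tau\le s+2q\}$ is increasing in $(\varepsilon_{s+1},\dots,\varepsilon_{s+2q})$ by (\ref{rep}), while $\{\omega^-(s,s+2q)>v\}$ is decreasing. For independent variables, an increasing event and a decreasing event are negatively correlated (Harris' inequality; see \cite{EPW}). Hence
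\[
\PP\big(s+q<\tau\le s+2q,\ \omega^-(\tau-q,\tau)>v\big)\le\PP(s<\tau\le s+2q)\,\PP\big(\omega(0,2q)>v\big).
\]
Sum over $s$, and use $\omega^-(\tau-q,\tau)\le\omega(-q,q)$ on $\{\tau\le q\}$. By (\ref{max}), this gives
\[
\PP(\omega^-(\tau-q,\tau)>v)\le Cb(q)/v .
\]
It remains to take $q=2^j$ and $v=K2^{(j-1)/r}$ and to sum over $j\ge0$.
\end{proof}

Large upward fluctuations just before $\tau$ are not excluded by monotonicity. We bound their probability by comparing them with smaller, more likely innovations that would also have caused a passage, only later.

\begin{lemma}\label{up}
For each $K\ge1$ there is $n(K)$ such that, for all $n\ge n(K)$ and $x>0$,
\[
\PP\big(\mathcal{G}_K,\ \omega(\tau-n,\tau)>n^\zeta\big)\le C\Big(\frac{L(n)}{L(n^p)}\Big)^p+\frac{Cb(n)}{n^\zeta}.
\]
\end{lemma}

\begin{proof}
Put $N=[n^p]$ and $\lambda=L(N)/(16L(2n))$. We may assume $\lambda\ge1$, since otherwise the bound is trivial. For $s\in\mathcal{S}=\{0,n,2n,\dots\}$, define the $\cF_s$-measurable variable
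\[
\vartheta_s=\max\Big\{n^\zeta,\ -\frac{f_s(N)}{2L(2n)}\Big\}.
\]
We will show that
\begin{align}\label{up1}
\PP\big(\mathcal{G}_K,\ \tau>n,\ \omega(\tau-n,\tau)>n^\zeta\big)\le Cn\sum_{s\in\mathcal{S}}\EE\big[\oF(\vartheta_s);\tau>s\big]
\end{align}
and
\begin{align}\label{up2}
n\sum_{s\in\mathcal{S}}\EE\big[\oF(\vartheta_s/\lambda);\tau>s\big]\le2 .
\end{align}
These two bounds imply the lemma. Indeed, $\lambda=n^{o(1)}$, so $\vartheta_s/\lambda$ is large, and Potter's bounds give $\oF(\vartheta_s)\le C\lambda^{-p}\oF(\vartheta_s/\lambda)$. The case $\tau\le n$ contributes at most $\PP(\omega(-n,n)>n^\zeta)\le Cb(n)/n^\zeta$.

\medskip\noindent
{\bf Proof of (\ref{up1})}: On the event in question, choose $s\in\mathcal{S}$ such that $l=\tau-s\in(n,2n]$. Then $\omega(s,s+2n)>n^\zeta$. Since $S_\tau>x$, (\ref{update}) gives
\[
-f_s(l)\le L(2n)\,\omega(s,s+2n).
\]
Let $d_i=L(N+i)-L(l+i)$. For large $n$ this sequence is non-increasing, with $d_0\le L(N)$ and $d_i\le Na_i$ for $i\ge N$. We sum by parts. The boundary term vanishes a.s., because $W_{-i}=o(i^{1/r})$ by the Marcinkiewicz--Zygmund strong law. On $\mathcal{G}_K$ we obtain
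\begin{align*}
f_s(N)-f_s(l)&=\sum_{i\ge0}d_i\varepsilon_{s-i}=\sum_{i\ge0}(d_i-d_{i+1})(W_s-W_{s-i-1})\\
&\ge-K\sum_{i\ge0}(d_i-d_{i+1})(2n+i+1)^{1/r}\\
&\ge-CK\Big(L(N)N^{1/r}+\sum_{j\ge0}Na_{2^jN}(2^jN)^{1/r}\Big)\ge-CKL(N)N^{1/r}.
\end{align*}
Since $\zeta>p/r$, this is at least $-n^\zeta L(2n)$ for $n\ge n(K)$. Hence $-f_s(N)\le2L(2n)\,\omega(s,s+2n)$. We have shown that $\tau>s$ and $\omega(s,s+2n)\ge\vartheta_s$ for some $s\in\mathcal{S}$. Now (\ref{up1}) follows from (\ref{max}), applied conditionally on $\cF_s$.

\medskip\noindent
{\bf Proof of (\ref{up2})}: For $s\in\mathcal{S}$ and $s<j\le s+n$, let $H_j$ be the event that $\tau>s$, $\varepsilon_j>\vartheta_s/\lambda$, and
\begin{align}\label{Hj}
\max_{j<i\le s+2N}\varepsilon_i\le\frac{n^\zeta}{\lambda},\qquad\sum_{s<i\le s+N,\ i\ne j}L(s+N-i)\varepsilon_i\ge-n^\zeta L(2n).
\end{align}
The event (\ref{Hj}) is independent of $\cF_s\vee\sigma(\varepsilon_j)$. Since $\zeta>p/\alpha$, we have $N\oF(n^\zeta/\lambda)\to0$ and $A(N)=o(n^\zeta)$. So, by summation by parts and (\ref{max}), the probability of (\ref{Hj}) is at least $1/2$ for large $n$. Therefore
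\[
\PP(H_j)\ge\tfrac12\,\EE\big[\oF(\vartheta_s/\lambda);\tau>s\big].
\]
On $H_j$, (\ref{rep}) and $L(N-n)\ge L(N)/2$ give
\[
S_{s+N}-x\ge-2L(2n)\vartheta_s+8L(2n)\vartheta_s-L(2n)\vartheta_s>0,
\]
so $\tau\le s+N$. Suppose that $H_{j'}$ also occurs, where $j'>j$ belongs to the block $(s',s'+n]$. Then $s'<\tau\le s+N$, so $j'\le s+2N$. But $\varepsilon_{j'}>n^\zeta/\lambda$, which contradicts (\ref{Hj}). Thus the events $H_j$, $j\ge1$, are disjoint, and (\ref{up2}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $n_i=[\exp(\xi^i)]$ and $\mathcal{B}_i=\{\omega(\tau-n_i,\tau)>n_i^\zeta\}$. If none of the events $\mathcal{B}_i$, $i\ge i_0$, occurs, then $\omega(\tau-q,\tau)\le n_{i_0}+Cq^{\xi\zeta}$ for all $q\ge1$. Since $\xi\zeta<1$, (\ref{abel}) then gives
\[
R_x\le X_\tau\le C\sum_{j\ge0}a_{2^j}\,\omega(\tau-2^{j+1},\tau)\le Cn_{i_0}.
\]
In other words,
\begin{align}\label{incl}
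\{R_x>Cn_{i_0}\}\subset\bigcup_{i\ge i_0}\mathcal{B}_i .
\end{align}

\noindent
{\bf Proof of (i)}: Choose $c_1<\liminf\gamma_n/\ln\ln\ln n$ and $p\in(1,\alpha)$ such that $\beta:=c_1p\ln p>1$. By (\ref{ratio}), for large $n$,
\[
\big(L(n)/L(n^p)\big)^p\le(\ln\ln n)^{-\beta}.
\]
Note that $\ln\ln n_i\sim i\ln\xi$ and $\zeta>1/\alpha$. By (\ref{incl}) and Lemmas \ref{down} and \ref{up}, for each $K$ and all large $i_0$,
\[
\sup_{x>0}\PP(R_x>Cn_{i_0})\le\frac CK+C\sum_{i\ge i_0}i^{-\beta}.
\]
Letting $i_0\to\infty$ and then $K\to\infty$ proves tightness.

\medskip\noindent
{\bf Proof of (ii)}: Condition (\ref{H}) holds. Choose $c_2>\limsup\gamma_n/\ln\ln\ln n$ and $\beta$ such that $c_2\alpha\ln\alpha<\beta<1$.

Consider a $\delta$-good stage with $\delta\le1/4$ and $m$ large, and put $w=t/(\ln\ln t)^2$. Let $k_-$ be the largest integer with $b(m)a_{k_-}\ge e^{2w}$, and $k_+$ the smallest integer with $b(m)a_{k_+}\le e^{-2w}$. Then $\ln k_\pm\sim t/\alpha$, and Potter's bounds give $\ln(k_+/k_-)=O(w)$. By (\ref{ratio}),
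\[
\frac{L(k_+)}{L(k_-)}\to1,\qquad(\ln t)^{-c_2\ln\alpha}\le\frac{L(k_-)}{L(m)}\le1-c .
\]
Set $u_\pm=L(k_\pm)/L(m)\pm1/B$. Since $B=t^\eta$, we have $u_\pm\sim L(k_-)/L(m)$. From (\ref{comp}), Potter's bounds and the uniform convergence theorem, we obtain
\begin{align}\label{pi}
\pi:=\PP(\Gamma,\ U<u_-\mid\cF_T)\ge(\ln t)^{-\beta},\qquad\PP(\Gamma,\ u_-\le U<u_+\mid\cF_T)=o(\pi),
\end{align}
uniformly as $m\to\infty$. When (a)--(c) of Proposition \ref{step} hold, we have the following.
\begin{itemize}
\item If $U<u_-$, then $k\le k_-$ and $\mu\ge e^{2w}/(2D)$. Hence $\ln R_x\ge w$.
\item If $U\ge u_+$, then $k\ge k_+$ and $\mu\le e^{-w}$. Hence the next stage is $1/B$-good and $w\le\ln m'\le t$.
\end{itemize}

Start from the stage in Lemma \ref{first}, for which $t_1\sim\alpha\ln x$. We pass to the next stage when $\Gamma$ occurs, $U\ge u_+$, and the conclusion in the second item holds. We use at most $I=[(\ln t_1)^{(1+\beta)/2}]$ stages. Each passage reduces $\ln t$ by at most $2\ln\ln\ln t_1$. Hence, uniformly over the stages reached,
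\begin{align}\label{slow}
\ln w_i\sim\ln t_i\sim\ln t_1\sim\ln\ln x .
\end{align}
We bound the probabilities of three events.

By (\ref{slow}), the probability that the first stage is not $\delta_x$-good, or that (a)--(c) fail at some stage reached, is at most $o(1)+CIt_1^{-\eta/2}\to0$.

The events ``stage $i$ is reached, and $\Gamma\cap\{U<u_-\}$ occurs there'' are disjoint, so their probabilities sum to at most one. By the second part of (\ref{pi}), the probability that $\Gamma\cap\{u_-\le U<u_+\}$ occurs at some stage reached is therefore $o(1)$.

By the first part of (\ref{pi}), the probability that all $I$ stages are reached and $\Gamma\cap\{U<u_-\}$ occurs at none of them is at most $(1-(\ln t_1)^{-\beta})^I\to0$.

Outside these three events, $\ln R_x\ge w_i$ for some stage $i$ that is reached. By (\ref{slow}), $w_i=(\ln x)^{1+o(1)}$, which proves (ii).

\medskip\noindent
{\bf Proof of (iii)}: Take any $p\in(1,\alpha)$. By (\ref{ratio}), $L(n)/L(n^p)\to0$. Fix $\delta\in(0,1)$ and let $i_0$ be the first index with $n_{i_0}\ge x^\delta$, so that $n_{i_0}\le Cx^{\xi\delta}$.

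The number of $i\ge i_0$ with $n_i<x^2$ stays bounded as $x\to\infty$. For these $i$, Lemma \ref{up} gives $\PP(\mathcal{G}_K\cap\mathcal{B}_i)\to0$ uniformly. For the remaining indices, (\ref{max}) gives
\[
\sum_{i:\,n_i\ge x^2}\PP(\mathcal{B}_i,\ \tau\le x^2)\le\sum_{i:\,n_i\ge x^2}\PP\big(\omega(-n_i,n_i)>n_i^\zeta\big)\longrightarrow0 .
\]
Finally, $\PP(\tau\le x^2)\to1$ by (\ref{xu}), because $A([x^2])/x\to\infty$ and the supremum of $Z$ over the rationals in $[0,1]$ is a.s.\ positive. By (\ref{incl}) and Lemma \ref{down},
\[
\limsup_{x\to\infty}\PP(R_x>Cx^{\xi\delta})\le C/K .
\]
Since $K$ and $\delta$ are arbitrary, (iii) follows.
\end{proof}

\end{document}
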